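# The Price of Time Invariance: Tight Bounds for Simulating Threshold Circuits with a Single Autoregressive Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

One threshold neuron, run autoregressively, can simulate any threshold circuit with $s$ inputs and $s$ gates using dimension $d=O(s^2)$ and $T=O(s^2)$ generation steps (Magen, Joshi and Vardi, 2026). These bounds match the number of wires. Are they optimal? We show that the answer depends on the precision of the circuit. For polynomially bounded integer weights and any depth from $3$ to $s^{o(1)}$, the optimal value of $d+T$ is $s^{4/3\pm o(1)}$. At arbitrary depth, $s^{3/2+o(1)}$ suffices. The neuron therefore needs polynomially fewer parameters, and polynomially fewer tokens, than the circuit has wires. For shallow circuits with $b$-bit weights, $b\le s$, the optimum is $(s^2b)^{2/3}s^{\pm o(1)}$. In particular, the quadratic bound is optimal for unrestricted weights, with no assumption on how the simulation works. The construction uses finite differences of multivariate polynomials to hold an inner product fixed while the context slides past the weights.

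## 1 Introduction

If the next-token predictor may change at every step, a chain of thought (CoT) can evaluate a threshold circuit with one token per gate [Mal23]. Language models, however, are *time-invariant*: they apply the same predictor at every step. For a single neuron this is a severe restriction, because the influence of one token on another can depend only on the distance between them.

**Question 1 (Generation length).** How many steps does a time-invariant neuron need to simulate a circuit with $s$ gates?

The dimension of the neuron also matters, since it controls the number of CoT traces needed for learning [JVB+25].

**Question 2 (Dimension).** Must the neuron have as many parameters as the circuit has wires?

**Prior work and the remaining gap.** Joshi et al. [JVB+25] gave the first time-invariant simulation, at a cost exponential in the depth. Depth two can be handled with $T=O(s)$ and $d=O(s^2)$ [JMS+26]. Magen, Joshi and Vardi [MJV26] used Sidon sets to obtain $d,T=O(s^2)$ at every depth.

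They also gave two reasons to regard these bounds as tight. A circuit may have $\Theta(s^2)$ weights, all of which apparently must be stored. Moreover, $T=\Omega(s^2)$ is necessary for *directly edge-aligned* simulations, which realize each wire by the weight at the corresponding distance. That lower bound already holds for polynomially bounded weights. They asked whether other simulations can beat $s^2$, and noted that their results give no parameter compression.

**Our results.** Both quadratic bounds can be beaten at once, even for fully connected circuits. For shallow circuits we determine the exponent.

**Theorem 1 (Informal version of Theorems 2 and 3).** *Consider threshold circuits with $s$ inputs, $s$ gates, depth between $3$ and $s^{o(1)}$, and $b$-bit weights, where $b\le s$. The least value of $d+T$ at which one autoregressive threshold neuron can simulate every such circuit is*
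$$(s^2b)^{2/3}\cdot s^{\pm o(1)}.$$

The table shows the resulting bounds on $d+T$. The previous upper bound was $O(s^2)$ in every row.

| Weights | Depth | Upper bound | Lower bound |
|---|---|---|---|
| polynomial | $3$ to $s^{o(1)}$ | $s^{4/3+o(1)}$ | $\tilde\Omega(s^{4/3})$ |
| $b$ bits | $3$ to $s^{o(1)}$ | $(s^2b)^{2/3}s^{o(1)}$ | $\tilde\Omega((s^2b)^{2/3})$ |
| polynomial | unrestricted | $s^{3/2+o(1)}$ | $\tilde\Omega(s^{4/3})$ |
| unrestricted | at least $3$ | $O(s^2)$ [MJV26] | $\tilde\Omega(s^2)$ |

- **Expressivity (Section 3).** The simulations are exact and use binary tokens. The feature map only inserts fixed bits into the input.
- **Learnability (Section 4).** The new traces let a neuron learn circuits with polynomial weights from subquadratically many examples. Traces that list only gate values require quadratically many.
- **Optimality (Section 5).** The lower bounds in the table allow any binary feature map and any real weights. We also show that exact simulation of ReLU networks needs $T=\Omega(s^2)$, whatever the dimension and the feature map.

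The main new tool is a *stationary signal*. This is an encoding of a vector $y$, of almost linear length, against which a sliding filter returns the same inner product $\langle\omega,y\rangle$ at many different times. It lets the neuron read many digits of one weighted sum, so that one parameter can serve many wires.

## 2 Preliminaries

**Notation.** Logarithms are in base two, and $\tilde\Omega$ hides powers of $\log s$. The indicator of a predicate $P$ is $\mathbb 1[P]$.

**Autoregressive neurons.** A neuron of dimension $d$ has weights $w_1,\dots,w_d\in\mathbb R$. Given a binary prompt ending at position $0$, padded on the left with zeros, it generates
$$y_t=\mathbb 1\Big[\sum_{\ell=1}^d w_\ell\,y_{t-\ell}\ge0\Big],\qquad t=1,\dots,T,$$
and outputs $y_T$. We call $w_\ell$ the weight at *lag* $\ell$. Our lower bounds also allow a bias term. A ReLU neuron has real tokens and uses $\max\{0,\cdot\}$ in place of the threshold.

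**Circuits.** As in [MJV26], edges may skip layers. For $1\le b,L\le s$, let $\mathcal C(s,b,L)$ be the class of threshold circuits with $s$ inputs, at most $s$ gates, depth at most $L$, and integer edge weights of absolute value at most $2^b$. Inputs may be unused. *Polynomial weights* means $b=O(\log s)$. Throughout,
$$S=s^2b,$$
which is roughly the number of bits that describe such a circuit.

**Definition 1.** A *$(d,T)$-simulation* of a class is a feature map $\phi:\{0,1\}^s\to\{0,1\}^{n'}$ with the following property. For every circuit $C$ in the class, some neuron of dimension $d$ outputs $C(x)$ after $T$ steps on the prompt $\phi(x)$, for all $x$.

Only the last $d$ prompt tokens matter, so $d+T$ measures the combined length of the prompt and the CoT.

## 3 Expressivity Below the Number of Wires

**Theorem 2.** *For every $\varepsilon>0$, the class $\mathcal C(s,b,L)$ has a $(d,T)$-simulation with*
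$$d,T=O_\varepsilon\Big(s^{\varepsilon}\min\big\{S^{2/3}L^{1/3},\ S^{3/4}\big\}\Big).$$
*The feature map only inserts fixed bits between and around the input bits.*

**Remark 1 (Precision).** The neuron's weights are much longer than those of the circuit. This cannot be avoided. The class contains $2^{\Omega(S)}$ functions when $L\ge3$ (Appendix D.2), so $p$-bit weights require $dp=\Omega(S)$. The theorem compresses the number of parameters and tokens, not the number of bits.

### 3.1 Proof technique: reading packed sums from stationary signals

Consider a product $Ay$, where $y\in\{0,1\}^s$ and $A$ is an $s\times s$ matrix of small integers. Pack $K$ rows of $A$ into one row of long integers. Only $s^2/K$ parameters remain, and $Ay$ can be read from the digits of $s/K$ weighted sums. We will read all these digits in about $K^2$ steps. Balancing $s^2/K$ against $K^2$ gives the exponent $4/3$.

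There are two obstacles. First, a threshold reveals one digit at a time, and the weighted sum changes as soon as the context moves. To hold it fixed, we arrange the weights as the values of a homogeneous polynomial in many variables. We write $y$ as a combination of finite-difference stencils whose order equals the degree. These differences of the polynomial are constant, and there are almost as many of them as there are grid points.

Second, all $s/K$ sums must be read simultaneously. Each recovered digit must be subtracted from its own sum, at its own scale, without disturbing the other sums. We achieve this by placing the scales at lags drawn from a Behrend set.

Appendices A and C give the proof.

## 4 Implications for Learning

At constant accuracy and confidence, a neuron of dimension $d$ can be learned by linear programming from $O(d\log 2T)$ complete traces [JVB+25]. In the simulation of [MJV26], a trace consists of the gate values separated by zeros.

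**Corollary 1.** *Fix small constant error and failure probabilities, and consider circuits with polynomial weights. From the traces of Theorem 2, a single neuron learns such a circuit in polynomial time, under any input distribution, from $s^{3/2+o(1)}$ examples. At depth $s^{o(1)}$, it needs only $s^{4/3+o(1)}$ examples. From traces that list only gate values, every learner needs $\Omega(s^2)$ examples, already at depth three.*

*Proof.* The upper bounds follow from Theorem 2. For the lower bound, take the circuits $C_A$ of Appendix D.2 with $\beta=1$. They shatter the $\Omega(s^2)$ inputs $(i,j,1)$. On these inputs, every gate value is determined by the input and the label, so the traces carry no further information. The VC lower bound therefore applies. ∎

The gain is possible because the new traces also expose weighted sums.

## 5 Optimality of the Bounds on $T$ and $d$

**Threshold circuits.** The next theorem does not assume that the trajectory resembles the circuit in any way.

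**Theorem 3.** *Every $(d,T)$-simulation of $\mathcal C(s,b,3)$ satisfies*
$$d=\Omega(s^2/\log s)\qquad\text{or}\qquad d\sqrt T\,\log^2(2dT)=\Omega(S).$$
*In particular, $d+T=\tilde\Omega(S^{2/3})$. If the feature map is affine, then $T=\tilde\Omega(s^{4/3})$ regardless of $d$.*

Taking $b=s$ shows that $d+T=O(s^2)$ in [MJV26, Theorem 2] is optimal for unrestricted weights, up to logarithms. The last assertion shows that, with affine feature maps, the linear generation length available at depth two is impossible at depth three.

The proof rests on the fact that the first $\nu$ weights can form sums of only $O(\nu\log\nu)$ different orders of magnitude. Recent tokens can therefore act at few scales, which limits how many digits the neuron can extract from its parameters.

**ReLU networks.** For exact real-valued computation, the generation length in [MJV26, Theorem 3] cannot be improved.

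**Theorem 4.** *Let $\phi:[0,1]\to\mathbb R^{n'}$ be any map. Suppose that every size-$s$ ReLU circuit with one input and real weights is computed exactly on $[0,1]$ by some ReLU neuron, in $T$ steps from the prompt $\phi(x)$. Then $T\ge\frac12\lfloor(s-1)/3\rfloor^2$.*

Both theorems are proved in Appendix D.

## 6 Conclusion and Future Directions

For shallow threshold circuits, the cost of time invariance is the two-thirds power of the description length. This equals the number of wires only when the weights are essentially as long as they ever need to be.

Two gaps remain. For polynomial weights and unrestricted depth, the exponent lies between $4/3$ and $3/2$. By Theorem 2, raising the lower exponent would show that some such circuits have no equivalent with polynomial weights, size $s^{1+o(1)}$ and depth $s^{o(1)}$. For unrestricted weights, our quadratic lower bound concerns $d+T$. We do not know whether $T$ alone can be subquadratic when $d$ is at least quadratic.

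## Appendix A. Technical Preliminaries

Fix $\varepsilon\in(0,1)$. All sizes in Appendices A and C are polynomial in $s$. We write $X\lesssim Y$ for $X\le 2^{O(\sqrt{\log s})}Y$, where the constant may depend on $\varepsilon$. The lemmas are applied only $O_\varepsilon(1)$ times in succession, so the hidden factors multiply to a factor of the same form.

### A.1 Layouts

It is convenient to work with several interleaved streams of tokens. A *kernel system* is a finite set of *types*, including $\mathsf{in}$ and $\mathsf{out}$, together with *kernels* $\kappa_{c',c}:\mathbb Z\to\mathbb R$. Kernels vanish at nonpositive lags, and $\kappa_{c,c}=\kappa_{c,\mathsf{in}}=0$.

A *layout* of length $\tau$ is a set of nodes $(c,t)$, where $c$ is a type and $0\le t<\tau$. The $\mathsf{in}$ nodes occupy an initial interval of times and hold the input bits. The $\mathsf{out}$ nodes occupy a final interval. Each non-input node has its own bias $\theta_{c,t}$ and the value
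$$\operatorname{val}(c,t)=\mathbb 1\Big[\theta_{c,t}+\sum_{(c',t')}\kappa_{c',c}(t-t')\operatorname{val}(c',t')\ge0\Big].$$
The sum is over the nodes that are present.

A run of consecutive nodes can be *copied* to any later position, in a fresh type, using one kernel entry equal to $1$ and biases $-1$. Two runs, each alone in its type, can be concatenated in the same way.

The first lemma applies the Sidon-set construction of [MJV26] to types instead of gates.

**Lemma 1.** *For all $n,M,\tau$, the functions $\{0,1\}^n\to\{0,1\}$ computed by layouts with at most $M$ types and length at most $\tau$ have a common $(d,T)$-simulation with $d,T=O(M^2\tau)$. Its feature map only inserts fixed bits.*

*Proof.* After copying the input and the output, and enlarging $M$ and $\tau$ by constant factors, we may assume that the length is exactly $\tau$ and that all non-input nodes have times at least $n$.

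By [ET41], for some $P=O(M^2)$ there are $M$ integers in $[0,P/2)$ whose nonzero differences are distinct. Assign distinct ones $a_c$ to the types, with fixed choices for $\mathsf{in}$ and $\mathsf{out}$. Put the node $(c,t)$ at position $Pt+a_c$, and set
$$w_{P\ell+a_c-a_{c'}}=\kappa_{c',c}(\ell)\qquad(c\ne c',\ 1\le\ell<\tau).$$
Set all other weights at lags below $P\tau$ to zero. The differences $a_c-a_{c'}$ with $c\neq c'$ are distinct and nonzero modulo $P$. So the assignment is consistent, and every pair of nodes has the correct weight.

The prompt occupies positions $-P\tau,\dots,Pn-1$. It has a $1$ in its first position, the input bits at the input nodes, and zeros elsewhere. When position $p<P\tau$ is generated, the leading $1$ is at lag $p+P\tau$, and no other nonzero token is ever seen at that lag. Set this weight to the bias of the node at $p$. If there is no such node, make it negative enough to force a zero. Generation stops at the output node. ∎

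### A.2 Families and their cost

Fix integers $r\le g$. A layout may designate some nodes as *ports*. A port is not an input or output node, and its time $t$ satisfies $t\bmod g<r$. Given an additional argument $\alpha=(\alpha_0,\dots,\alpha_{r-1})\in\mathbb R^r$, the port adds $\alpha_{t\bmod g}$ to its preactivation. The layout then computes a map $G(u;\alpha)$ of its input bits $u$ and of $\alpha$.

Layouts with ports are only ever shifted by multiples of $g$. A fixed $\alpha$ can be absorbed into the biases, which removes the ports.

**Definition 2.** A family of possibly partial maps, with common input and output lengths, has *cost* $\tau$ if its members are computed by layouts of a common length $\lesssim\tau$ over **one** kernel system with $\lesssim1$ types. For families with ports, we always take $\tau\ge g$.

Thus the nodes and biases may vary between members, but the kernels may not.

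**Lemma 2.** *Let $\mathcal G$ and $\mathcal G'$ have costs $\tau$ and $\tau'$. In compositions, all maps receive the same $\alpha$.*

1. *The compositions $G'\circ G$ have cost $\tau+\tau'$.*
2. *Carrying $m$ further bits unchanged past $G$ gives cost $\tau+m$.*
3. *If the input and output lengths agree, the compositions of $J$ members of $\mathcal G$ have cost $J\tau$.*
4. *The maps with given input and output lengths computed by fan-in-two Boolean circuits of size $\lesssim m$ and depth $\lesssim1$ have cost $m$. Here size includes inputs and outputs.*

*Proof.* Parts 1 and 2 follow by using disjoint types and copying.

For part 3, let $\tau_0$ be the common length. Set the kernels to zero at lags at least $\tau_0$, which changes no layout. Place the $J$ layouts at equal distances of at least $2\tau_0$, using the *same* types. They do not interact. One new entry of the kernel from $\mathsf{out}$ to $\mathsf{in}$ copies each output to the next input. Two fresh types hold the overall input and output.

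For part 4, consider a register $u$ of $2^q$ bits. A *stage in direction $j$* replaces each $u_x$ by $f_x(u_x,u_{x\oplus2^j})$, for arbitrary Boolean functions $f_x$. It has a layout of length $O(2^q)$ with $O(1)$ types, as follows. One type copies $u_{x+2^j}$ for those $x$ whose $j$th bit is zero. Another copies $u_{x-2^j}$ for the remaining $x$. Their sum at index $x$ is $u_{x\oplus2^j}$. Four types compute the four conjunctions of literals of $u_x$ and $u_{x\oplus2^j}$, and a last type takes their OR. We select $f_x$ by omitting conjunction nodes, so the kernels depend only on $j$.

Every permutation of the register is a product of $2q-1$ stages in the fixed directions $0,1,\dots,q-1,\dots,1,0$ [Ben64]. Replace the fan-out of the circuit by binary trees of duplicating gates. Its size remains $\lesssim m$ and its depth remains $\lesssim1$. Keep the live wires in a register of length $\lesssim m$. Each layer is then a permutation followed by a stage in direction $0$, and a final permutation collects the outputs. After padding to a common depth, all circuits use the same sequence of $\lesssim1$ directions. Give each stage fresh types. ∎

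## Appendix B. Related Work

Storing many labels in the digits of one weight is a standard method for proving VC lower bounds [BHLM19]. The closest autoregressive construction is that of Doron-Arad, Mehalel and Mossel [DMM26]. They extract $\Theta(d)$ digits of one stored number in $\Theta(d^2)$ steps, rewriting the whole state for each digit. Lemma 6 below extracts that many digits from each of $\Theta(d)$ numbers in nearly the same time. Lemma 5 lets those numbers be weighted sums of a long vector, which is written only once.

Lemma 2(4) is a universal-circuit construction in the style of [Val76]. Lemma 4 uses Behrend's sphere argument [Beh46], as do constructions of dense graphs made of large induced matchings [AMS12]. The recursion over blocks follows the usual approach to online multiplication [FS74].

The counting argument in Appendix D uses a lemma of Goemans that appears in [Rad92]. It also uses compression to support vectors; sample compression was applied to CoT learning in [HMM26]. Its search from truncated digits resembles the search in a fusion tree [FW93]. The networks in the proof of Theorem 4 use the known fact that $O(k)$ ReLU gates can realize $k^2$ independent changes of slope; see [DDF+22].

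## Appendix C. Expressivity

### C.1 Stationary signals and selectors

Let $N=2^{\lceil\sqrt{\log s}\rceil}$. For an integer $k$, chosen separately in each of the next two lemmas, put
$$\Gamma=\{0,\dots,N-1\}^k,\qquad P=(2N)^k,\qquad \iota(X)=\sum_{i=1}^kX_i(2N)^{i-1}.$$
The *digit vector* of $x\in\mathbb Z$ is the $X\in\{0,\dots,2N-1\}^k$ with $\iota(X)\equiv x\pmod P$. The *colour* of $x$ is $\chi(x)=(\lfloor X_i/N\rfloor)_i\in\{0,1\}^k$.

**Lemma 3 (Stationary signals).** *For every $m$ there is $k=O(\sqrt{\log s})$ with $P\lesssim m$ and the following property. There are integer sequences $z_y$ supported in $[0,P)$, for $y\in\{0,1\}^m$, and real sequences $v_{\omega,c}$ on $\mathbb Z$, for $\omega\in\mathbb R^m$ and $c\in\{0,1\}^k$, such that*
$$\sum_{x'}v_{\omega,\chi(x)}(x-x')\,z_y(x')=\langle\omega,y\rangle\qquad\text{for every }x\in\mathbb Z.\tag{1}$$
*The entries of $z_y$ have $\lesssim1$ bits. They are computed from $y$ by a Boolean circuit of size $\lesssim m$ and depth $\lesssim1$.*

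*Proof.* Take the least $k$ with $N^{k-1}\ge km$. Then $k=O(\sqrt{\log s})$ and $P\lesssim m$. The coordinate sum takes at most $kN$ values on $\Gamma$, so there are distinct $a_1,\dots,a_m\in\Gamma$ with equal sums. In multi-index notation, define
$$p_\omega(X)=\sum_{j=1}^m\omega_j\frac{X^{a_j}}{a_j!},\qquad z_y(\iota(e))=\sum_{j=1}^my_j\prod_{i=1}^k(-1)^{e_i}\binom{a_{j,i}}{e_i}\quad(e\in\Gamma),$$
and let $z_y$ vanish elsewhere.

Let $\nabla_i$ be the backward difference in coordinate $i$. We have $\nabla^{a}X^{a}=a!$. If $a\ne a'$ have equal sums, then $a_i>a_i'$ for some $i$, so $\nabla^aX^{a'}=0$. Hence, for every $X\in\mathbb Z^k$,
$$\sum_{e\in\Gamma}z_y(\iota(e))\,p_\omega(X-e)=\sum_jy_j\,\nabla^{a_j}p_\omega(X)=\langle\omega,y\rangle.\tag{2}$$

If $x$ has digit vector $X$ and colour $c$, then $X-\Gamma$ lies in the integer box
$$Q_c=\prod_i\big[(c_i-1)N,\ (c_i+1)N\big).$$
The map $\iota$ is a bijection from $Q_c$ to $\mathbb Z/P\mathbb Z$. Let $v_{\omega,c}$ be the $P$-periodic sequence with $v_{\omega,c}(\iota(X'))=p_\omega(X')$ for $X'\in Q_c$. Then (2) is exactly (1).

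To compute $z_y$, start with the array on $\Gamma$ that has $y_j$ at $a_j$ and zeros elsewhere. Apply the $N\times N$ matrix $\big((-1)^e\binom ae\big)_{e,a}$ along each of the $k$ axes. All numbers have $O(kN)$ bits. Each axis requires $N^{k-1}$ parallel circuits of size $\operatorname{poly}(kN)\lesssim1$. ∎

**Lemma 4 (Selectors).** *For every $B$ there are distinct nonnegative integers $e_1,\dots,e_B\lesssim B$, and maps $\psi_1,\dots,\psi_B$ from $\{0,\dots,B-1\}$ to a common set of size $\lesssim1$, such that*
$$\psi_j(\rho)=\psi_j(\rho')\ \text{ and }\ e_j+\rho-\rho'\in\{e_1,\dots,e_B\}\quad\Longrightarrow\quad\rho=\rho'.$$

*Proof.* Take the least $k$ with $N^{k-2}\ge kB$, so that $B\le P\lesssim B$. The squared Euclidean norm takes at most $kN^2$ values on $\Gamma$. So there are distinct $a_1,\dots,a_B\in\Gamma$ of equal norm. Put $e_j=\iota(a_j)$ and $\psi_j(\rho)=(\chi(\rho),\langle a_j,X\rangle)$, where $X$ is the digit vector of $\rho$.

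Suppose that $\psi_j(\rho)=\psi_j(\rho')$ and $e_j+\rho-\rho'=e_{j'}$. Then $\iota(a_j+X-X'-a_{j'})=0$. Since the colours agree, every coordinate of this vector has absolute value less than $2N$, so the vector is zero. Also $X-X'$ is orthogonal to $a_j$. Thus $\|a_{j'}\|^2=\|a_j\|^2+\|X-X'\|^2$, which forces $X=X'$. ∎

Given $B$, we take the period $g\lesssim B$ of the ports to be a power of two exceeding $4B$ and every $4e_j$.

### C.2 Feeding weighted sums to ports

**Lemma 5.** *Let $r\le B$, and let $\mathcal G$ be a family with ports, of cost $\tau$.*

*(a) For a fixed $M\in\mathbb R^{r\times m}$, the maps*
$$(u,y;\alpha)\mapsto G(u;\alpha+My),\qquad y\in\{0,1\}^m,$$
*indexed by $G\in\mathcal G$, have cost $\tau+rm$.*

*(b) For fixed $\omega_1,\dots,\omega_B\in\mathbb R^m$, the maps*
$$(u,Y;\alpha)\mapsto G(u;\alpha+Y\omega_j),\qquad Y\in\{0,1\}^{r\times m},$$
*indexed by $G\in\mathcal G$ and $j\le B$, have cost $\tau+gm$.*

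*Proof.* In both parts, we compute integer sequences, called signals, using Lemmas 3 and 2(4), and copy them into place. The layout of $G$ starts after the signals end. We measure time from a multiple of $g$.

A signal is stored in $\lesssim1$ fresh types, one for each binary digit of its positive and negative parts. A kernel is applied to the signal by applying it to these types with the factors $\pm2^i$.

We also give labels to the ports and split their types according to these labels. Each subtype inherits the old kernels. Nodes that are not ports go into separate subtypes, which receive nothing from the new signals. This multiplies the number of types by a factor $\lesssim1$.

(a) Let $p$ be the least power of two with $p\ge r$. It divides $g$. Use one signal, with $z_y(x)$ at time $px$ and zeros elsewhere. Its length is $pP\lesssim rm$.

A port that receives $\alpha_\rho$ has a time of the form $px+\rho$; label it $\chi(x)$. Let $M_\rho$ be row $\rho$ of $M$. The kernel to label $c$ takes the value $v_{M_\rho,c}(\ell)$ at each positive lag $p\ell+\rho$, for $0\le\rho<r$. By (1), the port receives $\langle M_\rho,y\rangle$.

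(b) Use one signal for each possible value $\gamma$ of the selectors. Let $Y_{\rho'}$ be row $\rho'$ of $Y$. For each $\rho'<r$ with $\psi_j(\rho')=\gamma$, signal $\gamma$ has $z_{Y_{\rho'}}(x')$ at time $gx'+\rho'-e_j$. It is zero elsewhere. The signals lie in the window $[-g,gP)$, which has length $\lesssim gm$ and does not depend on $j$. The circuit that computes them does depend on $j$, as Lemma 2(4) permits.

Label a port at time $gx+\rho$ by $(\chi(x),\psi_j(\rho))$. The kernel from signal $\gamma$ to label $(c,\gamma)$ takes the value $v_{\omega_i,c}(\ell)$ at each positive lag $g\ell+e_i$, for $i\le B$. All other kernel entries from the signals are zero. These kernels do not depend on $j$.

The port can see row $\rho'$ only if $\psi_j(\rho')=\psi_j(\rho)$, and then it does so at the lags
$$g(x-x')+e_j+\rho-\rho'.$$
By the choice of $g$, such a lag is congruent to $e_i$ modulo $g$ only if $e_j+\rho-\rho'=e_i$. Lemma 4 then gives $\rho'=\rho$ and $i=j$. By (1), the port receives exactly $\langle\omega_j,Y_\rho\rangle$. ∎

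### C.3 Reading many numbers at once

Put $R=\lceil s^{\varepsilon/7}\rceil$. An interval of integers is *aligned* if its length divides its left endpoint.

**Lemma 6.** *Let $r\le B=R^h$. The map that outputs all binary digits of $\alpha\in\{0,\dots,2^B-1\}^r$ has cost $RB^2$.*

*Proof.* For an aligned interval $I=[i_0,i_0+R^\ell)\subseteq[0,B)$, let $D_I(\alpha)$ be the $r\times R^\ell$ array of the digits of $\alpha$ in positions $I$. It is defined for integer vectors with $0\le\alpha_\rho<2^{i_0+R^\ell}$. We show by induction that the family of all $D_I$ with $|I|=R^\ell$ has cost $gR^{\ell+1}$.

For $\ell=0$, use $r$ ports with bias $-2^{i_0}$ and copy them to the output. Only the biases depend on $I$.

For $\ell\ge1$, put $\omega_I=(-2^i)_{i\in I}$. There are at most $B$ such vectors. Start with the zero array $Y$ of size $r\times R^\ell$. Visit the $R$ aligned subintervals $I'\subset I$ of length $R^{\ell-1}$, from the highest to the lowest. At each visit, write
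$$D_{I'}(\alpha+Y\omega_I)$$
into the columns $I'$ of $Y$. The argument is $\alpha$ with its digits above $I'$ removed, so it lies in the domain of $D_{I'}$. At the end, $Y=D_I(\alpha)$.

A visit duplicates $Y$, applies Lemma 5(b) to one copy, and merges the result into the other. By the induction hypothesis and Lemma 2, the family of all visits, over all $I$ and $I'$, has cost $gR^\ell$. Lemma 2(3) completes the induction.

There are $h=O(1/\varepsilon)$ levels, and $gR^{h+1}\lesssim RB^2$. ∎

**Lemma 7 (Matrix–vector products).** *Let $A\in\mathbb Z^{m\times m'}$, where $m\le m'$ and every row has $\ell_1$-norm below $2^{\lambda-1}$. The map $y\mapsto Ay$ on $\{0,1\}^{m'}$, with $\lambda$-bit outputs, has cost*
$$R^3\big((mm'\lambda)^{2/3}+\lambda^2\big)+m'.$$

*Proof.* Put $K=\lceil(mm'/\lambda^2)^{1/3}\rceil$ and $r=\lceil m/K\rceil$. Let $B$ be the least power of $R$ with $B\ge\lambda K$. Since $\lambda K^2\ge\lambda K^{3/2}\ge\sqrt{mm'}\ge m$, we have $r\le B$.

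Number the rows of $A$ from zero and pad it with zero rows. For $\rho<r$, define
$$M_\rho=\sum_{q=0}^{K-1}2^{\lambda q}A_{\rho K+q},\qquad\alpha_\rho=\sum_{q=0}^{K-1}2^{\lambda q+\lambda-1}.$$
The digits of $\alpha_\rho+\langle M_\rho,y\rangle$ in base $2^\lambda$ are the numbers $(Ay)_{\rho K+q}+2^{\lambda-1}$.

Apply Lemma 5(a) to the map of Lemma 6, absorb $\alpha$ into the biases, and subtract the offsets using Lemma 2(4). The cost is $RB^2+rm'$. Finally,
$$B\le R\big((mm'\lambda)^{1/3}+\lambda\big),\qquad rm'\le(mm'\lambda)^{2/3}+m'.\qquad∎$$

### C.4 Proof of Theorem 2

Put $\Lambda=\min\{L,S^{1/4}\}$ and $Z=S^{2/3}\Lambda^{1/3}$. We must achieve $d,T=O_\varepsilon(s^\varepsilon Z)$. If $Z\ge s^2$, the $O(s^2)$ simulation of [MJV26, Theorem 2] suffices. So assume $Z<s^2$, which means $\Lambda b^2<s^2$. Using also $\Lambda^2\le s\sqrt b$, $b\le s$ and $Z^3=s^4b^2\Lambda$, we obtain
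$$\Lambda b^2\le Z,\qquad s\Lambda\le Z,\qquad sb\le Z.\tag{3}$$

**Blocks.** Let $m_0=\lceil s/\Lambda\rceil$ and $m_\ell=m_0R^\ell$. List the nodes of the circuit layer by layer, starting with the inputs. If $\Lambda=L$, pad each layer with dummy nodes to a multiple of $m_0$; this adds $O(s)$ nodes. Then pad the list to length $s'=m_h=O(Rs)$, where $h=O(1/\varepsilon)$.

The node values satisfy
$$y_i=\mathbb 1\Big[p_i+\sum_{j<i}A_{ij}y_j\ge0\Big].\tag{4}$$
Here $p_i$ is the bias if node $i$ is a gate, and is the input bit minus one if it is an input. Rounding down and clipping makes the biases integers of magnitude $O(s2^b)$ without changing any gate. So $\lambda=b+O(\log s)\lesssim b$ bits suffice for all partial sums and row norms below.

For an aligned interval $I$ of length $m_\ell$, let $E_I$ map $(p_i)_{i\in I}$ to the solution of (4) with both indices restricted to $I$. We need $E_I$ only on the partial sums that arise. We now bound the cost $\tau_\ell$ of the family of all such $E_I$.

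**The lowest level.** If $\Lambda=L$, no edge joins two nodes of an interval at level $0$. Then $E_I$ only reads signs, and we may take $\tau_0=m_0\lambda$.

Otherwise, evaluate the $m_0$ nodes one at a time. Each evaluation is a Boolean circuit of size $\lesssim m_0\lambda$ and polylogarithmic depth, with the weights of that node as constants. Parts 3 and 4 of Lemma 2 give $\tau_0=m_0^2\lambda$.

In the first case $(s/m_0)\tau_0\lesssim sb\le Z$. In the second, $(s/m_0)\tau_0\lesssim S/\Lambda=Z$.

**Higher levels.** Place the diagonal blocks $A_{I,I}$ at level $\ell$ side by side, forming one $m_\ell\times s'$ matrix. Multiplying it by a vector padded with zeros computes any chosen product $A_{I,I}y$. By Lemmas 7 and 2, these products form a family of cost
$$\mu_\ell=R^3\big((m_\ell s'\lambda)^{2/3}+\lambda^2\big)+s'+m_\ell\lambda.$$

To compute $E_I(p)$, start with $y=0$ and visit the $R$ subintervals $I'$ of length $m_{\ell-1}$ in increasing order. At each visit, compute $p+A_{I,I}y$, restrict it to $I'$, apply $E_{I'}$, and write the result into $y$. Lemma 2 gives $\tau_\ell=R(\tau_{\ell-1}+\mu_\ell)$.

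**Total cost.** Since $s'=O(Rs)$ and $s'/m_\ell=O(R\Lambda)$, the inequalities (3) give
$$\tau_h=\frac{s'}{m_0}\tau_0+R\sum_{\ell=1}^h\frac{s'}{m_\ell}\mu_\ell\lesssim R^6\big(Z+\Lambda b^2+s\Lambda+sb\big)\lesssim R^6Z.$$
Forming $p$ from the input and selecting the output bit are covered by Lemma 2(4). The bounds on the length and on the number of types are uniform over $\mathcal C(s,b,L)$. Lemma 1 therefore gives one feature map for the class, with $d,T\lesssim R^6Z$. This is $O_\varepsilon(s^\varepsilon Z)$. ∎

## Appendix D. Proofs from Section 5

### D.1 Counting trajectories

We use a standard consequence of Sauer's lemma: $M$ linear forms on $\mathbb R^D$ produce at most $(M+1)^D$ patterns of the predicate "$\ge0$".

**Lemma 8.** *Fix a finite nonempty set $\mathcal X$, integers $1\le q\le D$, and vectors $\pi_t(x)\in\{0,1\}^D$ for $x\in\mathcal X$ and $1\le t\le T$. For $\omega\in\mathbb R^D$, define*
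$$y_t(x)=\mathbb 1\Big[\langle\omega,\pi_t(x)\rangle+\sum_{j=1}^q\omega_j\,y_{t-j}(x)\ge0\Big],$$
*with $y_t=0$ for $t\le0$. As $\omega$ varies, the number of different arrays $(y_t(x))_{t,x}$ is at most*
$$|\mathcal X|^D\cdot2^{O(D\sqrt T\log^2(2DT))}.$$

*Proof.* **Reduction to $D$ inputs.** Given a realizable array, each preactivation is a known linear form in $\omega$. Require it to be at least $0$ where the token is $1$, and at most $-1$ where the token is $0$. This system is feasible by scaling, and every solution generates the array.

By the optimality conditions and Carathéodory's theorem for cones, its minimum-norm solution is also the minimum-norm solution of at most $D$ of its inequalities. It is therefore the minimum-norm solution of all the inequalities belonging to some $D$ inputs. Hence the array is determined by a $D$-tuple of inputs and their trajectories. It remains to encode the trajectories of $D$ fixed inputs in $O(D\sqrt T\log^2(2DT))$ bits.

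Put $\nu=\lceil\sqrt T\rceil$ and $\nu'=\min\{\nu,q\}$. Let $U$ be the set of subset sums of $\omega_1,\dots,\omega_{\nu'}$. The decoder represents elements of $U$ by subsets. The encoding has three parts.

**First record: order.** Record the signs of all combinations of $\omega_1,\dots,\omega_{\nu'}$ with integer coefficients in $[-3,3]$. This takes $O(\nu'^2)=O(\nu D)$ bits. It decides every comparison below that involves only elements of $U$.

**Second record: digits at the relevant scales.** Let $\sigma_1$ be the largest positive difference between elements of $U$. Let $\sigma_{i+1}$ be the largest positive difference that is at most $\sigma_i/2$, for as long as one exists. This gives scales $\sigma_1,\dots,\sigma_p$, and every positive difference lies in some interval $(\sigma_i/2,\sigma_i]$.

Goemans' lemma gives $p=O(\nu\log2\nu)$; we recall the argument. Write $\sigma_i$ as a combination of $\omega_1,\dots,\omega_{\nu'}$ with coefficient vector $c_i\in\{0,\pm1\}^{\nu'}$. The system
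$$\langle c_i-2c_{i+1},\zeta\rangle\ge0\quad(i<p),\qquad\langle c_p,\zeta\rangle\ge1$$
is feasible. By Cramer's rule, it has a solution whose entries have magnitude at most $\nu'!\,3^{\nu'}$. Thus $2^{p-1}\le\nu'\cdot\nu'!\,3^{\nu'}$.

Put $Q=36D$. Record $\lfloor Q\omega_j/\sigma_i\rfloor\bmod3Q$ for all $j\le D$ and $i\le p$. This takes $O(Dp\log2D)$ bits.

**Claim.** *Let $z\in\{0,1,2\}^D$ and $\alpha=-\langle\omega,z\rangle$. From $z$ and the two records, one can form a list of $O(p+1)$ elements of $U$ that contains $u^*=\min\{u\in U:u\ge\alpha\}$ whenever $u^*$ exists.*

To prove the claim, start with $[a,a']=[\min U,\max U]$. While $\Delta=a'-a$ is positive, do the following.

Choose $i$ with $\sigma_i/2<\Delta\le\sigma_i$. Write $\xi=2\alpha-a-a'=\langle c,\omega\rangle$, where $c$ is a known integer vector with $\|c\|_\infty\le6$. The integer $\sum_jc_j\lfloor Q\omega_j/\sigma_i\rfloor$ is within $6D=Q/6$ of $Q\xi/\sigma_i$. The second record determines its residue $\hat\xi\in(-3Q/2,3Q/2]$ modulo $3Q$. Update the interval:

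- If $\hat\xi\le0$, replace $a'$ by the largest element of $U$ that is at most $a+2\Delta/3$.
- If $\hat\xi>0$, replace $a$ by the least element of $U$ that is at least $a+\Delta/3$.

Each update multiplies $\Delta$ by at most $2/3$, so there are at most $2p$ updates. List all the endpoints encountered, together with their successors in $U$.

Suppose that $\alpha\in[a,a']$ before an update. Then $|\xi|\le\sigma_i$, so the reduction modulo $3Q$ changes nothing. Hence $\hat\xi\sigma_i/Q$ is within $\sigma_i/6<\Delta/3$ of $\xi$. It follows that $\alpha\le a+2\Delta/3$ in the first case, and $\alpha\ge a+\Delta/3$ in the second. If the update excludes $\alpha$, then $u^*$ is the successor of the new $a'$ in the first case, and is the new $a$ in the second.

If $\alpha$ stays in the interval throughout, it equals the final endpoint. If it starts outside, then either $u^*=\min U$ or $u^*$ does not exist. This proves the claim.

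**Third record: one sign pattern per block.** Divide the $T$ steps into blocks of at most $\nu$ steps, using at most $\nu$ blocks. Suppose the decoder knows all tokens before some block. For each input and each step in this block, the preactivation has the form $u-\alpha$. Here $u\in U$ is the contribution of the tokens within the block, and $\alpha=-\langle\omega,z\rangle$ for a known $z\in\{0,1,2\}^D$.

Form the list of the claim for each of these at most $D\nu$ vectors $z$. For every listed element $u'$, record whether $u'-\alpha\ge0$. This is the pattern of $O(D\nu(p+1))$ known linear forms, so it takes $O(D\log(2DT))$ bits.

The pattern identifies each $u^*$, or shows that it does not exist. The first record then decides whether $u\ge\alpha$, for every $u\in U$. The decoder can therefore generate the tokens of the block one after another.

Summing over the blocks and adding the first two records gives $O(D\sqrt T\log^2(2DT))$ bits. ∎

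### D.2 Proof of Theorem 3

We may assume that $s$ is large. Let $k$ be the largest power of two with $3k+1\le s$, and put $\beta=\lceil b/2\rceil$. Use $2\log k+\beta\le s$ input bits to encode a triple $(i,j,t)$ with $i,j\in\{1,\dots,k\}$ and $0\le t<2^\beta$. Fix the other input bits to zero. Call this set of inputs $\mathcal X$.

For $A\in\{0,\dots,2^\beta-1\}^{k\times k}$, define
$$C_A(i,j,t)=\mathbb 1[A_{ij}\ge t].$$
This function is computed in $\mathcal C(s,b,3)$. The first layer computes the $2k$ indicators $\mathbb 1[i=u]$ and $\mathbb 1[j=v]$. For each $u$, the second layer tests whether
$$\sum_vA_{uv}\mathbb 1[j=v]-t-2^\beta\big(1-\mathbb 1[i=u]\big)\ge0.$$
The output gate is the OR of these tests. Different matrices give different functions, so there are $2^{k^2\beta}$ of them.

A neuron with a bias and a fixed feature map fits Lemma 8 with $q=d$ and $D=d+1$. The vector $\pi_t(x)$ holds the prompt tokens in the window at step $t$, and a constant $1$. Therefore
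$$k^2\beta\le D(\beta+2\log k)+O\big(D\sqrt T\log^2(2DT)\big).\tag{5}$$
One of the two terms on the right is at least $k^2\beta/2$, which gives the two alternatives. Since $S^{2/3}\le s^2$, each alternative implies $d+T=\tilde\Omega(S^{2/3})$.

Now let $\phi$ be affine, and use the same circuits with $\beta=1$. At each step, the prompt and the bias contribute an affine function of the $2\log k+1$ relevant input bits. Generated tokens meet only the weights $w_1,\dots,w_T$. Treat these weights, and the coefficients of the $T$ affine functions, as independent parameters. Lemma 8 then applies with $q=T$ and $D=O(T\log s)$, whatever the value of $d$. Inequality (5) gives $T=\tilde\Omega(s^{4/3})$. ∎

### D.3 Proof of Theorem 4

**An interval on which the feature map is uniform.** Put $\Phi(x)=(1,x,\phi(x))$. Finite unions of linear subspaces are algebraic sets, so they satisfy the descending chain condition. They are also closed under finite intersections. Hence, for each open interval $I\subseteq[0,1]$, there is a smallest such union $F(I)$ containing $\Phi(I)$.

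Choose $I$ so that $F=F(I)$ is minimal. Then $F(I')=F$ for every open subinterval $I'\subseteq I$. Write $F$ as an irredundant union of subspaces, and let $E$ be one of them. Every $I'$ contains a point $x$ with $\Phi(x)\in E$, since otherwise $E$ could be dropped from $F(I')$. The difference quotient of $\Phi$ at two distinct such points is a vector $e=(0,1,\dots)\in E$.

**Slopes depend on fewer than $2T$ numbers.** Suppose that a neuron computes a circuit $C$. Its preactivation at step $t$ is
$$\ell_t(\Phi(x))+\sum_{j=1}^{t-1}w_jy_{t-j}$$
for some linear form $\ell_t$, where $w_j=0$ for $j>d$.

Let $C(x)=ax+c$ on an open subinterval $I'\subseteq I$. Partition $I'$ according to which of the $T$ preactivations are positive. The spans of $\Phi$ over the finitely many parts cover $F(I')$, so one of these spans contains $E$. On the corresponding part,
$$ax+c=\sum_{t=1}^Tp_t(w_1,\dots,w_{T-1})\,\ell_t(\Phi(x)),$$
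where the $p_t$ are polynomials with integer coefficients. Both sides are linear in $\Phi(x)$, so the identity extends to $e$. This gives $a=\sum_tp_t(w)\,\ell_t(e)$. Thus every slope of $C$ on $I$ lies in the field
$$\mathbb Q\big(w_1,\dots,w_{T-1},\ell_1(e),\dots,\ell_T(e)\big),$$
whose transcendence degree is less than $2T$.

**A circuit with many independent slopes.** Let $k=\lfloor(s-1)/3\rfloor$, and choose $\xi_1<\dots<\xi_{2k}$ in $I$. For $i,j\le k$, choose distinct points $\zeta_{ij}\in(\xi_{2j-1},\xi_{2j})$ and algebraically independent numbers $a_{ij}>0$.

Affine combinations of the $2k$ gates $\operatorname{ReLU}(x-\xi_j)$ can take arbitrary values at $\xi_1,\dots,\xi_{2k}$, and are linear between these points. So for each $i$ there is such a combination $q_i$ that equals $a_{ij}(x-\zeta_{ij})$ on $[\xi_{2j-1},\xi_{2j}]$ for every $j$.

The function $C=\sum_i\operatorname{ReLU}(q_i)$ is computed by $3k+1\le s$ ReLU gates. Its slope jumps by exactly $a_{ij}$ at $\zeta_{ij}$. All $k^2$ numbers $a_{ij}$ therefore lie in the field above, and so $k^2\le2T$. ∎
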